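# High-Dimensional Consistency of Rank Estimation Criteria in Multivariate Linear Model with Exchangeable Errors and Small Leverages

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujikoshi and Sakurai gave ranges of a tuning parameter in which criteria of AIC and $\mathrm C_p$ type consistently estimate the rank in a multivariate linear model. They assumed normal errors and a fixed maximal rank. We replace normality by exchangeability of the error rows, provided that the model has an intercept which is not under test, or that the rows are also sign-symmetric. No moments are required, and the $p$ responses may be arbitrarily dependent. Suppose that the sums of squares and products matrix of the errors is nonsingular, and that the largest leverage $h$ of the $k$ explanatory variables satisfies $nh\log(2k)=o(\min(p,n-p))$, where $n$ is the sample size. We then determine which tuning parameters are consistent, apart from a vanishing relative margin at the two end points of an interval. The lower end point does not depend on the error distribution, and the upper one depends on it through a single characteristic root. The true rank and the maximal rank may diverge. For balanced one-way layouts with $k=o(p)$ and $p/n\to c<1$, the leverage condition reads $k\log k=o(p)$, and we show that it cannot be weakened.

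*AMS subject classification:* primary 62H12; secondary 62H30, 60B20

*Key Words and Phrases:* AIC, BIC, $\mathrm C_p$, Consistency property, Exchangeable errors, Heavy tails, High-dimensional framework, Leverage, Multivariate linear model, Random permutation, Rank.

## 1 Introduction

This paper deals with the choice of the rank of $C\Theta$ in the model $Y=X\Theta+\mathcal E$, where there are $n$ observations, $p$ responses and $k$ explanatory variables, and $C$ is a given $q\times k$ matrix. The standard examples are reduced-rank regression and the choice of the number of discriminant functions. Likelihood ratio tests for this problem go back to Anderson (1951), and criteria of AIC and $\mathrm C_p$ type to Fujikoshi and Veitch (1979).

Fujikoshi and Sakurai (2016), hereafter FS, studied two families $\mathrm{IC}_\nu$ and $\mathrm C_{p\nu}$ with a tuning parameter $\nu$. They assumed normal errors, fixed $q$ and $p/n\to c<1$. If the smallest nonzero noncentrality root is asymptotic to $n\delta$, their main theorem says that $\mathrm{IC}_\nu$ is consistent when
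$$-\frac1c\log(1-c)<\nu<\frac1c\log\frac{1+\delta}{1-c}. \tag{1}$$
They proved a parallel result for $\mathrm C_{p\nu}$.

Several works relax parts of this setting. Within normal theory, Fujikoshi (2014) controlled overestimation for $q\to\infty$ with $q/n\to0$. Bai, Choi and Fujikoshi (2018) obtained the limiting distributions of the MANOVA roots for a fixed number of nonnormal groups, with errors generated by independent components under moment conditions. Hou et al. (2023) treated finitely many spikes of a noncentral Fisher matrix with all dimensions proportional. Bunea, She and Wegkamp (2011) and Bing and Wegkamp (2019) allow a growing rank and $p>n$, for other criteria and for error matrices with i.i.d. entries. For the related problem of selecting variables under nonnormality, see Yanagihara (2015) and Bai et al. (2022).

In this paper we show that, for designs with small leverages, the phenomenon found by FS is a consequence of exchangeability. Let $h$ be the largest leverage. Our framework is
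$$nh\log(2k)=o\{\min(p,\,n-p)\}. \tag{2}$$
The errors have exchangeable rows and a nonsingular sums of squares and products matrix, and we require either an untested intercept or sign symmetry. We obtain the following results.

- A finite-sample bound, with an absolute constant, locates all the sample roots and the selected rank. It needs no moments and no independence among the responses.
- The resulting interval for $\nu$ is sufficient for consistency, and also necessary up to a vanishing margin. Here $q$, $k$ and the true rank may diverge, and $p/n$ may tend to $0$ or $1$.
- For $c>0$ the lower end point of (1) is universal, but the upper one is not. We find its worst value over i.i.d. errors with finite variance and a uniform integrability condition. We also find its value for normal scale mixtures, including the multivariate Cauchy distribution.
- Condition (2), including its logarithm, cannot be weakened for balanced one-way layouts with $k=o(p)$ and $c<1$.

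For normal errors we need no condition on the leverages or the intercept, so the two consistency theorems of FS for $k/n\to0$ are special cases.

Box and Watson (1962) and Mardia (1971) used permutation moments to explain the robustness of regression tests through the design. We follow that idea, but control an operator norm. Our moment bounds use creation and annihilation operators, a method found in Haagerup and Pisier (1993) and recently applied to random matrices by Bandeira et al. (2026) and Heidary (2026). We also use the self-bounding argument of Rudelson (1999) and decoupling by a random subset, as in Bourgain and Tzafriri (1987). These tools are not ours. The versions that we need are proved in the Appendix.

Section 2 describes the model and the criteria. Section 3 gives the consistency results, and Section 4 shows the necessity of the leverage condition. Section 5 contains concluding remarks. All proofs are collected in the Appendix.

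## 2 Rank Estimation Criteria

### 2.1 Multivariate Linear Model with Reduced Rank

Let
$$Y=X\Theta+\mathcal E,$$
where $X$ is a nonrandom $n\times k$ matrix of rank $k$, and $\mathcal E$ is $n\times p$ with rows $e_1',\dots,e_n'$. Let $C$ be $q\times k$ of rank $q$, and assume $1\le q\le p\le n-k$. The true rank is $j_*=\operatorname{rank}(C\Theta)$. Write $P_X$ for the projection onto the column space of $X$, and put
$$h=\max_i(P_X)_{ii}\ \ge k/n,\qquad \mathcal X_0=\{X\theta:C\theta=0\}.$$
Define
$$U=X(X'X)^{-1}C'\{C(X'X)^{-1}C'\}^{-1/2},\qquad \Gamma=\Theta'X'U .$$
The columns of $U$ are orthonormal and orthogonal to $\mathcal X_0$, and the $p\times q$ matrix $\Gamma$ has rank $j_*$. The hypothesis and error matrices are $S_h=Y'UU'Y$ and $S_e=Y'(I_n-P_X)Y$. The $q$ largest characteristic roots $\ell_1\ge\dots\ge\ell_q$ of $S_hS_e^{-1}$ are the roots of
$$L=U'YS_e^{-1}Y'U .$$

We assume one of the following.

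**E1 (Exchangeable errors):** The distribution of $\mathcal E$ is invariant under permutations of the rows, and $1_n\in\mathcal X_0$.

**E2 (Symmetric errors):** The distribution of $\mathcal E$ is invariant under permutations and sign changes of the rows.

**E3 (Normal errors):** The rows are independent $N_p(0,\Sigma)$ with $\Sigma>0$.

Discriminant analysis with i.i.d. errors from any distribution satisfies E1. So does regression with such errors when the model has an intercept and the rank concerns the slopes.

### 2.2 AIC, BIC, $\mathrm C_p$ and the Tuning Parameter

Both families of FS have the form
$$T_{\nu;j}=n\sum_{i=j+1}^q\varphi(\ell_i)-\nu(p-j)(q-j),\qquad j=0,\dots,q. \tag{3}$$
The choice $\varphi(x)=\log(1+x)$ gives $\mathrm{IC}_\nu$, and $\varphi(x)=x$ gives $\mathrm C_{p\nu}$. In particular, AIC, BIC and $\mathrm C_p$ are $\mathrm{IC}_2$, $\mathrm{IC}_{\log n}$ and $\mathrm C_{p2}$. Let $\hat j_\nu$ be any minimizer of (3). The criterion is *consistent* if $P(\hat j_\nu=j_*)\to1$, where a singular $S_e$ counts as a failure. All parameters and distributions may vary with $n$.

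## 3 High-Dimensional Consistency

### 3.1 Theoretical Results

For $0<\alpha\le1$, define a projection $P_0$ and numbers $n_0$, $\eta_\alpha$ as follows.

| Case | $P_0$ | $n_0$ | $\eta_\alpha$ |
|---|---|---|---|
| E1 | $1_n1_n'/n$ | $n-1$ | $h\log(2k/\alpha)$ |
| E2 | $O$ | $n$ | $h\log(2k/\alpha)$ |
| E3 | projection onto $\mathcal X_0$ | $n-k+q$ | $\{q+\log(1/\alpha)\}/n_0$ |

Put
$$\rho=\frac p{n_0},\qquad b=\frac{\rho}{1-\rho},\qquad \gamma_\alpha=\Big\{\frac{\eta_\alpha}{\rho(1-\rho)}\Big\}^{1/2},\qquad\gamma=\gamma_1 .$$
In all three cases $0<\rho<1$, and the definitions give
$$\gamma_\alpha^2\le\gamma^2\{1+2\log(1/\alpha)\},\qquad \frac{q}{\min(p,n_0-p)}\le2\gamma^2. \tag{4}$$

The errors need not have a covariance matrix, so we measure the signal against the errors themselves. Let
$$S_0=\mathcal E'(I_n-P_0)\mathcal E,\qquad D=\Gamma'S_0^{-1}\Gamma,$$
and let $d_1\ge\dots\ge d_{j_*}>0=d_{j_*+1}=\dots=d_q$ be the roots of $D$. We call them the *signal roots*, and evaluate them in Section 3.2. Finally, put
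$$\nu_j=\frac np\,\varphi(b+d_j),\qquad \mathcal N(t)=\#\{j\le q:\nu_j>t\}.$$

**Theorem 1** *There is an absolute constant $K$ with the following property. Assume E1, E2 or E3, let $0<\alpha<1$, and suppose that $\varepsilon=K\gamma_\alpha\le1/2$. Outside an event of probability at most $\alpha+P(S_0\text{ is singular})$, the matrix $S_e$ is nonsingular and the following hold.*

(1) *For $j=1,\dots,q$,*
$$(1-\varepsilon)(b+d_j)\le\ell_j\le(1+\varepsilon)(b+d_j).$$

(2) *For both choices of $\varphi$ and all $\nu>0$ simultaneously,*
$$\mathcal N\{(1+\varepsilon)\nu\}\le\hat j_\nu\le\mathcal N\{(1-\varepsilon)\nu\}.$$

The asymptotic results use two assumptions.

**A1 (Nonsingularity):** $P(S_0\text{ is singular})\to0$.

**A2 (The asymptotic framework):** $\gamma\to0$.

A1 holds, for example, whenever $\mathcal E$ has a density. Under E1 or E2, A2 is condition (2). Under E3 it is $q=o\{\min(p,n_0-p)\}$.

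Define the end points and the standardized margins by
$$\underline\nu=\frac np\varphi(b),\qquad\overline\nu=\frac np\varphi(b+d_{j_*}),\qquad
\Delta_-=\frac{\nu/\underline\nu-1}{\gamma},\qquad\Delta_+=\frac{1-\nu/\overline\nu}{\gamma}.$$
We set $\Delta_-=\infty$ if $j_*=q$, and $\Delta_+=\infty$ if $j_*=0$. The parameter $\nu$ may depend on $n$ and on the data.

**Theorem 2** *Assume A1, A2 and one of E1, E2, E3.*

(1) *The criterion (3) is consistent if $\min(\Delta_-,\Delta_+)\xrightarrow{p}\infty$.*

(2) *If it is consistent, then $\min(\Delta_-,\Delta_+)$ is bounded below in probability.*

(3) *If $\Delta_-\xrightarrow{p}-\infty$, then $P(\hat j_\nu=q)\to1$. If $\Delta_+\xrightarrow{p}-\infty$, then $P(\hat j_\nu<j_*)\to1$.*

Thus the consistent tuning parameters form the interval $(\underline\nu,\overline\nu)$, up to a relative margin of order $\gamma$.

**Corollary 1** *In addition to the assumptions of Theorem 2, let $k/n\to0$, $p/n\to c\in[0,1)$, $1\le j_*<q$ and $d_{j_*}\xrightarrow{p}d\in(0,\infty]$. Let $\nu$ be fixed.*

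(1) *$\mathrm{IC}_\nu$ is consistent if*
$$-\frac1c\log(1-c)<\nu<\frac1c\log\Big(\frac1{1-c}+d\Big).$$

(2) *$\mathrm C_{p\nu}$ is consistent if*
$$\frac1{1-c}<\nu<\frac1{1-c}+\frac dc .$$

*For $c=0$ both intervals are read as $(1,\infty)$. If $\nu$ lies outside the closure of the interval, then $P(\hat j_\nu=j_*)\to0$.*

For sufficiency it is enough that $d$ be an asymptotic lower bound for $d_{j_*}$ in probability. When $j_*=0$ the upper restriction is dropped, and when $j_*=q$ the lower one is dropped.

**Corollary 2** *Let $c_a\approx0.797$ be the positive root of $2c+\log(1-c)=0$. Under the assumptions of Corollary 1, the following hold.*

(1) *AIC is consistent if $c<c_a$ and $d>e^{2c}-(1-c)^{-1}$. If $c>c_a$, it selects $q$ with probability tending to one.*

(2) *$\mathrm C_p$ is consistent if $c<1/2$ and $d>c(1-2c)/(1-c)$. If $c>1/2$, it selects $q$ with probability tending to one.*

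(3) *Suppose also that $c>0$ and $\log d_{j_*}/\log n\xrightarrow{p}\beta$. Then BIC is consistent if $\beta>c$. If $\beta<c$, it underestimates with probability tending to one.*

Since $\underline\nu$ and $\gamma$ are known from the design, one can place $\nu$ close to $\underline\nu$ and recover much weaker signals.

**Corollary 3** *Under the assumptions of Theorem 2, let $\limsup\rho<1$, and take $\nu=(1+a_n\gamma)\underline\nu$ with $a_n\to\infty$ and $a_n\gamma\to0$. The criterion is consistent if $j_*=0$, or if $d_{j_*}/(a_n\gamma\rho)\xrightarrow{p}\infty$.*

### 3.2 Evaluation of the Signal Roots

Suppose now that the rows are i.i.d. and that $j_*\ge1$. For a covariance or scale matrix $\Sigma>0$, let $\omega_1\ge\dots\ge\omega_{j_*}$ be the nonzero roots of $\Gamma'\Sigma^{-1}\Gamma$. These are the noncentrality roots of FS. Let $H$ be a $p\times j_*$ matrix whose columns form an orthonormal basis of the column space of $\Sigma^{-1/2}\Gamma$.

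**Theorem 3** *Assume A1, A2 and one of E1, E2, E3. The following hold uniformly in $j\le j_*$.*

(1) *Let $e_i$ have covariance matrix $\Sigma$. Put $z_i=H'\Sigma^{-1/2}(e_i-\mathrm Ee_i)$ and $\Lambda=\|n^{-1}\sum_iz_iz_i'\|$. Then, whenever $S_0$ is nonsingular,*
$$d_j\ge\frac{\omega_j}{n\Lambda}.$$
*Here $\Lambda=O_p(j_*)$. Moreover, $\Lambda\xrightarrow{p}1$ if*
$$\log(2j_*)\,\mathrm E\max_{i\le n}\|z_i\|^2=o(n). \tag{5}$$
*Condition (5) holds if $j_*$ is bounded and $\|z_1\|^2$ is uniformly integrable as $n$ varies.*

(2) *Under E3, $d_j=\{1+O_p(\gamma)\}\,\omega_j/(n_0-p)$.*

(3) *Under E1 or E2, let $p/n\to c\in(0,1)$ and $e_i=r_i\Sigma^{1/2}g_i$. Here $g_i\sim N_p(0,I_p)$, and $r_i>0$ is independent of $g_i$ with an arbitrary fixed distribution. Then $d_j=\{\kappa+o_p(1)\}\,\omega_j/n$, where $\kappa\in(0,\infty)$ is the unique solution of*
$$\mathrm E\,\frac{\kappa r_1^2}{1+c\kappa r_1^2}=1. \tag{6}$$

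(4) *Under E1 or E2, let $p/n\to c\in(0,1)$. There are symmetric errors with $\Sigma=I_p$, and signals of rank one and any size, for which (5) holds and $d_1=\{1+o_p(1)\}\,\omega_1/n$.*

Suppose that $\omega_{j_*}/n\to\delta\in(0,\infty]$ in the setting of Corollary 1. For normal errors, $d=\delta/(1-c)$, and we recover (1) and its $\mathrm C_p$ counterpart. (The technical report of FS prints the lower end point for $\mathrm C_{p\nu}$ as $-(1-c)^{-1}$. The correct sign is the one used in their numerical study.)

For finite-variance errors satisfying (5), Corollary 1 gives consistency with $d=\delta$. By part (4), the upper end points cannot be raised over this class, so the normal-theory interval is too wide for it. If $\omega_{j_*}/(nj_*)\to\infty$, then $d=\infty$ as soon as $\Sigma$ exists. Hence, under (2) and E1 or E2, the strong-signal parts of the theorems of FS hold for all finite-variance errors satisfying A1. For scale mixtures, $d=\kappa\delta$, even when the errors have no mean.

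Corollary 3 also becomes explicit. Take finite-variance errors with $\Lambda=O_p(1)$ and a design with $h=O(k/n)$. Then it suffices that
$$\omega_{j_*}\big/\big\{a_n\sqrt{pk\log(2k)}\big\}\to\infty .$$
For fixed $k$ this requires little more than $\omega_{j_*}\gg\sqrt p$, whereas FS assume that $\omega_{j_*}$ is at least of order $n$.

### 3.3 Numerical Illustration

Table 1 evaluates the bounds of Corollary 2 at $c=1/6$, the ratio used in the main experiment of FS. The entries are computed from the formulas and are not simulation results. In the Cauchy case $r_i^{-2}\sim\chi_1^2$, and (6) gives $\kappa\approx0.134$.

**Table 1.** Values of $\delta$ above which the criteria are consistent

| Errors | AIC | $\mathrm C_p$ |
|---|---|---|
| Normal | 0.16 | 0.11 |
| Worst case with finite variance and (5) | 0.20 | 0.13 |
| Multivariate Cauchy ($\Sigma$ is the scale matrix) | 1.46 | 1.00 |

## 4 Necessity of the Leverage Condition

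Consider discriminant analysis with $k$ groups of equal size and $q=k-1$. Then $h=k/n$. Suppose that
$$p/n\to c\in[0,1),\qquad k/p\to0,\qquad j_*=0. \tag{7}$$
By Theorem 2, the choice $\nu=(1+\epsilon)\underline\nu$, with any fixed $\epsilon>0$, is consistent for normal errors. If $k\log k=o(p)$, it is consistent for all exchangeable errors satisfying A1. The next theorem is the converse.

**Theorem 4** *Assume (7). In each part the errors are i.i.d. with a distribution of the form $(1-\tau_n)N_p(0,I_p)+\tau_nN_p(0,M_n^2I_p)$, and the conclusion holds for both choices of $\varphi$.*

(1) *If $\liminf(k\log k)/p>0$, there are such errors and an $\epsilon>0$ for which $\nu=(1+\epsilon)\underline\nu$ gives $P(\hat j_\nu=j_*)\to0$.*

(2) *If $(k\log k)/p\to\infty$, there are such errors for which $P(\hat j_\nu=j_*)\to0$ for every fixed $\nu$. In particular, AIC and $\mathrm C_p$ are inconsistent.*

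Passing to subsequences, we conclude that under (7) the lower end point $\underline\nu$ is valid for all error distributions with a density if and only if $k\log k=o(p)$.

## 5 Concluding Remarks

Under (2), the bounds $c<c_a$ for AIC and $c<1/2$ for $\mathrm C_p$ come from exchangeability, and the error distribution only determines how large the signal must be. Normality makes a difference when there are many groups, since it removes the logarithm from (2).

We have not treated $p>n-k$, the ridge-type criteria of FS, or errors whose distribution differs between observations. Nor do we cover $q$ proportional to $p$, or decide consistency within the margin of order $\gamma$. Theorem 4 concerns balanced layouts, and we do not claim that (2) is necessary for every individual design.

## Appendix

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letter $K$ denotes absolute constants which may change from line to line.

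### A.1 Moment Inequalities

Fix a positive integer $m\ge\log k$, and write $|||Z|||=(\mathrm E\|Z\|^{2m})^{1/(2m)}$. Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and let $\pi$ be a uniform random permutation independent of them.

**Lemma 1** *Let $w_1,\dots,w_N\in\mathbb R^l$ and $u_1,\dots,u_N\in\mathbb R^{k'}$, where $k'\le k$. Put*
$$\sigma^2=\Big\|\sum_i\|w_i\|^2u_iu_i'\Big\|,\qquad\beta^2=\max_i\|u_i\|^2\,\Big\|\sum_iw_iw_i'\Big\| .$$
*Then $Z=\sum_i\xi_iw_iu_i'$ satisfies $|||Z|||\le2(\sigma+2\sqrt m\,\beta)$.*

*Proof.* For functions of the signs write $\|f\|_2^2=\mathrm E\|f\|^2$. The monomials $\xi_I=\prod_{i\in I}\xi_i$ form an orthonormal basis. Define $a_i\xi_I=\xi_{I\setminus\{i\}}$ if $i\in I$, and $a_i\xi_I=0$ otherwise. Multiplication by $\xi_i$ is then $a_i+a_i^*$. Each $a_i^*$ is a contraction, and $a_ia_j^*=a_j^*a_i$ for $i\ne j$. We also use the elementary inequality
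$$\Big\|\sum_iw_i\otimes x_i\Big\|^2\le\Big\|\sum_iw_iw_i'\Big\|\sum_i\|x_i\|^2, \tag{8}$$
valid for elements $x_i$ of a Euclidean space.

Let $f$ be an $\mathbb R^{k'}$-valued polynomial of degree at most $t$, and put $g_i=a_if$. Then $\sum_i\|g_i\|_2^2\le t\|f\|_2^2$. Decompose
$$Zf=f^-+f^+,\qquad f^-=\sum_iw_i(u_i'g_i),\qquad f^+=\sum_iw_i\,a_i^*(u_i'f).$$
By (8), $\|f^-\|_2^2\le t\beta^2\|f\|_2^2$.

Next expand $\|f^+\|_2^2$. The terms with $i=j$ contribute at most $\sigma^2\|f\|_2^2$. For $i\ne j$, the commutation relation turns the $(i,j)$ term into $w_i'w_j\,\mathrm E\{(u_i'g_j)(u_j'g_i)\}$. Adding the nonnegative terms of this form with $i=j$, we obtain
$$\|f^+\|_2^2\le\sigma^2\|f\|_2^2+\mathrm E\sum_{s=1}^l\operatorname{tr}(R_s^2),\qquad R_s=\sum_iw_{is}\,u_ig_i' ,$$
where $w_{is}$ is the $s$th coordinate of $w_i$. Now $\operatorname{tr}(R_s^2)\le\|R_s\|_F^2$, and (8) gives $\sum_s\|R_s\|_F^2\le\beta^2\sum_i\|g_i\|^2$. Therefore
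$$\|Zf\|_2\le(\sigma+2\sqrt t\,\beta)\|f\|_2 . \tag{9}$$
If $g$ has degree at most $t-1$, apply (9) to $Z'g$ in the identity $\|Z'g\|_2^2=\mathrm E(g'ZZ'g)$. This gives $\|Z'g\|_2\le(\sigma+2\sqrt t\,\beta)\|g\|_2$.

Starting from a constant unit vector $x$, apply $Z$ and $Z'$ alternately, $m$ times in all. We get $\mathrm E\,x'(Z'Z)^mx\le(\sigma+2\sqrt m\,\beta)^{2m}$. Sum over an orthonormal basis and use $k^{1/(2m)}\le2$. ∎

**Lemma 2** *Let $\circ$ be a matrix-valued bilinear map, and let $Z=\sum_{i=1}^Nx_i\circ y_{\pi(i)}$ with nonrandom $x_i,y_i$. Then*
$$|||Z-\mathrm EZ|||\le4\,\Big|\Big|\Big|\sum_i\xi_i\,x_i\circ y_{\pi(i)}\Big|\Big|\Big| .$$

*Proof.* We may assume $N\ge2$. Put $Z_{ij}=(x_i-x_j)\circ(y_{\pi(i)}-y_{\pi(j)})$, so that $\sum_{i<j}Z_{ij}=N(Z-\mathrm EZ)$. A uniform random matching with $\lfloor N/2\rfloor$ pairs contains each given pair with the same probability, which is at least $1/N$. By the triangle inequality, some fixed matching $\{(i_s,j_s)\}$ therefore satisfies
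$$|||Z-\mathrm EZ|||\le\Big|\Big|\Big|\sum_sZ_{i_sj_s}\Big|\Big|\Big| .$$
Interchanging $\pi(i_s)$ and $\pi(j_s)$ preserves the distribution of $\pi$ and changes the sign of the $s$th term only. We may thus insert independent signs in the last sum.

Expanding $Z_{i_sj_s}$ now gives four sums. Each is distributed as $\sum_{i\in I}\xi_ix_i\circ y_{\pi(i)}$ for some set $I$, because $\pi$ stays uniform when all the pairs are interchanged. By Jensen's inequality, enlarging $I$ to $\{1,\dots,N\}$ does not decrease $|||\cdot|||$. ∎

In the next two lemmas, either all $s_i=1$ (the *unsigned case*) or the $s_i$ are independent uniform signs, independent of $\pi$ (the *signed case*). Let $\Pi$ be the matrix for which the $i$th row of $\Pi W$ is $s_i$ times row $\pi(i)$ of $W$. Put $\eta=hm$. Part (1) below is close to the combinatorial matrix Bernstein inequality of Mackey et al. (2014).

**Lemma 3** *Let $V$ be $N\times k'$ with $k'\le k$, $\|V\|\le1$ and rows $v_i'$ satisfying $\|v_i\|^2\le h$.*

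(1) *If $t_1,\dots,t_N\in[0,1]$ have mean $\bar t$, then*
$$\Big|\Big|\Big|\sum_it_{\pi(i)}v_iv_i'-\bar t\,V'V\Big|\Big|\Big|\le K\big(\sqrt{\bar t\eta}+\eta\big).$$

(2) *If $W$ has rows $w_1',\dots,w_N'$ and $Z=\sum_is_iw_{\pi(i)}v_i'$, then*
$$|||Z-\mathrm EZ|||\le K\big(\|W\|_F/\sqrt N+\sqrt\eta\,\|W\|\big).$$

*Proof.* (1) Let $Z_1=\sum_it_{\pi(i)}v_iv_i'$ and $x=|||Z_1-\mathrm EZ_1|||$. Apply Lemma 2, and then apply Lemma 1 conditionally on $\pi$ with $w_i=t_{\pi(i)}v_i$ and $u_i=v_i$. Both $\sigma^2$ and $\beta^2$ are at most $h\|Z_1\|$. Hence
$$x\le K\sqrt\eta\,|||Z_1|||^{1/2}\le K\sqrt{\eta(\bar t+x)},$$
which gives (1).

(2) It suffices to bound $\sum_i\xi_iw_{\pi(i)}v_i'$. This follows from Lemma 2 in the unsigned case, and is immediate in the signed case. In Lemma 1, conditionally on $\pi$, we have $\beta^2\le h\|W\|^2$ and $\sigma^2=\|W\|^2\|Z_1\|$. Here $Z_1$ is formed with $t_a=\|w_a\|^2/\|W\|^2\in[0,1]$. By (1), $|||Z_1|||\le K(\bar t+\eta)$, and $\bar t\,\|W\|^2=\|W\|_F^2/N$. ∎

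**Lemma 4** *Let $Q$ $(n\times p)$ and $V$ $(n\times k')$ have orthonormal columns. Suppose that $k'\le k\le nh$ and that the rows of $V$ satisfy $\|v_i\|^2\le h$. In the unsigned case assume $Q'1_n=0$ and $V'1_n=0$, and put $n_0=n-1$. In the signed case put $n_0=n$. If $\rho=p/n_0\in(0,1)$, then $B=V'\Pi QQ'\Pi'V$ satisfies*
$$|||B-\rho I|||\le K\big\{\sqrt{\rho(1-\rho)\eta}+\eta\big\}.$$

*Proof.* It is enough to prove the bound $K(\sqrt{\rho\eta}+\eta)$. Indeed, if $\rho>1/2$, we apply it to an orthonormal basis of the orthogonal complement of $Q$, taken inside $1_n^\perp$ in the unsigned case. This replaces $B$ by $I-B$ and $\rho$ by $1-\rho$.

Let $y_a'$ be the rows of $Q$, and write $B=B_1+B_2$, where
$$B_1=\sum_i\|y_{\pi(i)}\|^2v_iv_i',\qquad B_2=\sum_{i\ne j}s_is_j\,(y_{\pi(j)}'y_{\pi(i)})\,v_jv_i' .$$
Lemma 3(1) and $|p/n-\rho|\le1/n\le\eta$ give the required bound for $B_1-\rho I$.

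For a set $S$ put $Z_S=\sum_{i\in S}s_iy_{\pi(i)}v_i'$. Let $S$ be an independent uniform subset of size $N=\lceil n/2\rceil$, with complement $T$. For $i\ne j$, the probability that $i\in S$ and $j\in T$ is a constant which is at least $1/4$. Hence
$$|||B_2|||\le4\,\mathrm E_S|||Z_T'Z_S|||, \tag{10}$$
where $|||\cdot|||$ is taken with $S$ fixed.

Fix $S$, and condition on $\pi(j)$ and $s_j$ for $j\in T$. Then
$$Z_T'Z_S=\sum_{i\in S}s_iw_{\pi(i)}v_i',\qquad w_a=Z_T'y_a,$$
and $\pi$ is a uniform bijection from $S$ onto the $N$ unused indices. The matrix $W$ of the corresponding rows $w_a'$ satisfies
$$\|W\|\le\|Z_T\|,\qquad\|W\|_F^2/N\le k\|Z_T\|^2/N\le2h\|Z_T\|^2 .$$
The conditional mean of $Z_T'Z_S$ is zero in the signed case. In the unsigned case it is $N^{-1}(W'1_N)(\sum_{i\in S}v_i)'$. Its norm is at most $\theta_S\|Z_T\|$, where $\theta_S=\|\sum_{i\in S}v_i\|/\sqrt N$. Put $\theta_S=0$ in the signed case. Lemma 3(2) now gives
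$$|||Z_T'Z_S|||\le(K\sqrt\eta+\theta_S)\,|||Z_T||| .$$
We have $\mathrm EZ_T=0$ in both cases. Applying Lemma 3(2) to $Q$, with the rows of $V$ in $S$ replaced by zero, gives $|||Z_T|||\le K(\sqrt\rho+\sqrt\eta)$.

Finally, in the unsigned case $\sum_iv_i=0$, so that
$$\mathrm E_S\theta_S^2=\frac{(n-N)k'}{n(n-1)}\le h .$$
Substituting in (10), we get $|||B_2|||\le K\sqrt\eta(\sqrt\rho+\sqrt\eta)$. ∎

### A.2 The Proofs of Theorems 1 and 2

**The Proof of Theorem 1**

We work on the event that $S_0$ is nonsingular.

*Step 1: an identity.* Choose $V$ with orthonormal columns such that $P_X=P_0+VV'$ and the first $q$ columns of $V$ form $U$. Write $U=VJ$, so that $J'J=I_q$. Put
$$Q=(I_n-P_0)\mathcal ES_0^{-1/2},\quad A=V'Q,\quad B=AA',\quad G=S_0^{-1/2}\Gamma,\quad F=AG .$$
Then $Q'Q=I_p$ and $D=G'G$, and
$$S_e=S_0^{1/2}(I-A'A)S_0^{1/2},\qquad S_0^{-1/2}Y'U=G+A'J .$$
If $\|B\|<1$, then $S_e$ is nonsingular. With $R=(I-B)^{-1}$ we have
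$$(I-A'A)^{-1}=I+A'RA,\qquad(I-A'A)^{-1}A'=A'R,\qquad BR=R-I .$$
Expanding $L=(G+A'J)'(I-A'A)^{-1}(G+A'J)$ gives
$$I_q+L=D+(J+F)'R(J+F). \tag{11}$$
Let the columns of $G_0$ be an orthonormal basis of the column space of $G$. Put $\zeta=\|AG_0\|$, with $\zeta=0$ if $j_*=0$. Then $\|Fx\|\le\zeta(x'Dx)^{1/2}$ for all $x$.

*Step 2: two bounds.* We claim that, outside an event of probability at most $\alpha$,
$$\|B-\rho I\|\le K\{\sqrt{\rho(1-\rho)\eta_\alpha}+\eta_\alpha\},\qquad\zeta\le K\sqrt{\eta_\alpha}. \tag{12}$$

Under E1 or E2, we may replace $\mathcal E$ by $\Pi\mathcal E$, where $\Pi$ is independent of $\mathcal E$ and is unsigned or signed, respectively. This leaves $S_0$, $G$ and $D$ unchanged, and replaces $Q$ by $\Pi Q$. Condition on $\mathcal E$ and take $m=\lceil\log(2k/\alpha)\rceil$, so that $hm\le3\eta_\alpha$.

Lemma 4 bounds $|||B-\rho I|||$. For $\zeta$, apply Lemma 3(2) with $W=QG_0$. The mean is zero, $\|W\|=1$, and $\|W\|_F^2=j_*\le nh$. Thus $|||\zeta|||\le K\sqrt{\eta_\alpha}$. Markov's inequality gives $P(\|Z\|>e|||Z|||)\le e^{-2m}\le\alpha/2$ for each of the two quantities, and (12) follows.

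Under E3 we have $V=U$. Given $S_0$, the matrix $Q$ is a uniform orthonormal frame in the range of $I_n-P_0$, which has dimension $n_0$. For a unit vector $x$, both $x'Bx$ and $\|G_0'A'x\|^2$ are distributed as
$$y=\chi_a^2/(\chi_a^2+\chi_{n_0-a}^2),$$
with independent chi-squares and with $a=p$ and $a=j_*$, respectively. For $\mu=a/n_0$,
$$y-\mu=\frac{(1-\mu)(\chi^2_a-a)-\mu(\chi^2_{n_0-a}-n_0+a)}{\chi_a^2+\chi^2_{n_0-a}} .$$
By Laurent and Massart (2000), each of the events $\chi_a^2-a>2\sqrt{at}+2t$ and $a-\chi_a^2>2\sqrt{at}$ has probability at most $e^{-t}$. Hence, with probability at least $1-5e^{-t}$,
$$|y-\mu|\le K\{\sqrt{\mu(1-\mu)t/n_0}+t/n_0\}.$$
(For $t>n_0/16$ this is trivial, and otherwise the denominator is at least $n_0/2$.)

Apply this with $t=q\log9+\log(10/\alpha)$ on a $1/4$-net of the unit sphere of $\mathbb R^q$ with at most $9^q$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. Since $j_*/n_0\le\eta_\alpha$, we obtain (12).

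*Step 3: the roots.* We have $\eta_\alpha=\gamma_\alpha^2\rho(1-\rho)$, and we may assume $\gamma_\alpha\le1$. So (12) gives
$$\|B-\rho I\|\le g\rho(1-\rho),\qquad\zeta\le g\sqrt{\rho(1-\rho)},$$
where $g=K_1\gamma_\alpha$ and $K_1$ is absolute. Take the constant in the theorem so large that $g\le1/8$. Then $\|B\|<1$ and $\|(1-\rho)R-I\|\le2g\rho\le1$.

For a unit vector $x$, put $t=x'Dx$ and $y=(J+F)x$. Then $|\|y\|^2-1|\le u$, where $u=2\zeta\sqrt t+\zeta^2t$. By (11),
$$|x'Lx-b-t|=\Big|y'Ry-\frac1{1-\rho}\Big|\le\frac{2g\rho+2u}{1-\rho}\le2gb+4g\sqrt{bt}+2g^2t\le4g(b+t).$$
Thus $(1-4g)(bI+D)\le L\le(1+4g)(bI+D)$. Monotonicity of the characteristic roots proves (1).

*Step 4: the selected rank.* From (3),
$$T_{\nu;j-1}-T_{\nu;j}=n\varphi(\ell_j)-\nu(p+q-2j+1). \tag{13}$$
Since $\varphi$ is increasing and concave with $\varphi(0)=0$, the ratio $\varphi(\ell_j)/\varphi(b+d_j)$ lies in $[1-4g,1+4g]$. By (4), $(p+q-2j+1)/p$ lies in $[1-2\gamma^2,1+2\gamma^2]$. If the constant in the theorem is large enough, it follows that
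$$(1-\varepsilon/2)\nu_j\le\frac{n\varphi(\ell_j)}{p+q-2j+1}\le(1+\varepsilon/2)\nu_j .$$
So (13) is positive when $\nu_j>(1+\varepsilon)\nu$, and negative when $\nu_j\le(1-\varepsilon)\nu$. The $\nu_j$ are nonincreasing. Hence $T_{\nu;j}$ decreases strictly up to $j=\mathcal N\{(1+\varepsilon)\nu\}$, and increases strictly from $j=\mathcal N\{(1-\varepsilon)\nu\}$ onward. This proves (2). ∎

**The Proof of Theorem 2**

Fix $\alpha$. By (4), $\varepsilon=K\gamma_\alpha\le K_\alpha\gamma\to0$, where $K_\alpha$ depends only on $\alpha$. Note that $\nu_{j_*}=\overline\nu$, and that $\nu_j=\underline\nu$ for $j>j_*$. For large $n$, the conclusions of Theorem 1 give the following implications.

- If $\Delta_-\ge2K_\alpha$ and $j_*<q$, then $(1-\varepsilon)\nu\ge\underline\nu$, so $\hat j_\nu\le j_*$.
- If $\Delta_+\ge2K_\alpha$ and $j_*>0$, then $(1+\varepsilon)\nu<\overline\nu$, so $\hat j_\nu\ge j_*$.
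- If $\Delta_-\le-2K_\alpha$, then $(1+\varepsilon)\nu<\underline\nu$, so $\hat j_\nu=q>j_*$.
- If $\Delta_+\le-2K_\alpha$, then $(1-\varepsilon)\nu\ge\overline\nu$, so $\hat j_\nu<j_*$.

These hold with probability at least $1-\alpha-o(1)$. Since $\alpha$ is arbitrary, all three parts follow. ∎

**The Proofs of Corollaries 1–3**

Corollaries 1 and 2 follow by computing the limits of $\underline\nu$ and $\overline\nu$. For BIC, note that $\overline\nu/\log n\xrightarrow{p}\max(\beta,0)/c$, while $\underline\nu$ is bounded.

In Corollary 3 we have $\Delta_-\ge a_n$. For both choices of $\varphi$,
$$\overline\nu/\underline\nu\ge1+\frac{\min(d_{j_*}/b,\,1)}{2(1+b)} .$$
Since $b$ is bounded and of the same order as $\rho$, the last term divided by $a_n\gamma$ tends to infinity in probability. Hence $\Delta_+\xrightarrow{p}\infty$. ∎

### A.3 The Proof of Theorem 3

Put $\tilde S=\Sigma^{-1/2}S_0\Sigma^{-1/2}$ and $M=H'\tilde S^{-1}H$. We have $D=\Gamma_1'M\Gamma_1$, where $\Gamma_1=H'\Sigma^{-1/2}\Gamma$, and the nonzero roots of $\Gamma_1'\Gamma_1$ are the $\omega_j$. Therefore
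$$\lambda_{\min}(M)\,\omega_j\le d_j\le\lambda_{\max}(M)\,\omega_j . \tag{14}$$

(1) We have $M\ge(H'\tilde SH)^{-1}$ and $H'\tilde SH\le\sum_iz_iz_i'$. So (14) gives the lower bound. Also $\mathrm E\Lambda\le\mathrm E\|z_1\|^2=j_*$.

Let $x=\mathrm E\|n^{-1}\sum_iz_iz_i'-I\|$, and let $a$ be the left side of (5) divided by $n$. Symmetrize the sum of independent terms, and apply Lemma 1 with $w_i=u_i=z_i$, with $j_*$ in place of $k$, and with $m=\lceil\log(2j_*)\rceil$. The Cauchy–Schwarz inequality then gives $x\le K\sqrt{a(1+x)}$, so $x\to0$ under (5). This is Rudelson's argument.

The last assertion follows from $\mathrm E\max_i\|z_i\|^2\le t+n\mathrm E\{\|z_1\|^2;\ \|z_1\|^2>t\}$, valid for every $t>0$.

(2) Here $\tilde S\sim W_p(n_0,I)$, so $M^{-1}\sim W_{j_*}(n_0-p+j_*,I)$ (Muirhead (1982), Theorem 3.2.11). The singular values of an $N\times l$ standard normal matrix with $l\le N$ lie within $\sqrt l+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)). Combine this with (4) and (14).

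(3) Let $\mathcal R=\operatorname{diag}(r_1,\dots,r_n)$, and choose $a>0$ with $P(r_1\ge a)>c$. By interlacing, $\mathcal R(I_n-P_0)\mathcal R$ has at least $N=\#\{i:r_i\ge a\}-1$ roots which are at least $a^2$. Given $\mathcal R$, the matrix $\tilde S$ therefore dominates $a^2$ times a $W_p(N,I)$ matrix. By the singular value bound in (2), $\lambda_{\min}(\tilde S/n)$ exceeds a positive constant with probability tending to one.

The matrix $\tilde S/n$ differs from $n^{-1}\sum_ir_i^2g_ig_i'$ by a matrix of rank at most one. We use the theorem of Marčenko and Pastur (1967), in the form of Theorem 1.1 of Silverstein and Bai (1995), which needs no moments of $r_1$. It shows that the empirical spectral distribution converges to a distribution whose Stieltjes transform $s(z)$ satisfies
$$\frac1{s(z)}=-z+\mathrm E\frac{r_1^2}{1+cr_1^2s(z)},\qquad z<0 .$$
The limit is supported away from zero. Letting $z\uparrow0$, we find that $p^{-1}\operatorname{tr}(n\tilde S^{-1})\xrightarrow{p}s(0)$, and that $s(0)$ solves (6). The left side of (6) increases strictly from $0$ to $1/c>1$, so the solution is unique.

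Finally, the distribution of $\tilde S$ is orthogonally invariant. Given its spectrum, $x'Mx$ is a quadratic form in a uniform unit vector of $\mathbb R^p$, for each fixed unit vector $x$. Concentration of Lipschitz functions on the sphere and a $1/4$-net give
$$\|nM-p^{-1}\operatorname{tr}(n\tilde S^{-1})I\|=O_p(\sqrt{j_*/p})=o_p(1).$$
Now use (14).

(4) Fix $0<\tau<1-c$. Let $\iota_i$ be independent Bernoulli$(\tau)$ variables, and let $g_i\sim N_p(0,I_p)$ be independent of them. Put
$$e_{i1}=\iota_ig_{i1}/\sqrt\tau,\qquad e_{il}=(1-\iota_i)g_{il}/\sqrt{1-\tau}\quad(l\ge2).$$
Then $\Sigma=I_p$. Assumption A1 holds, because with probability tending to one more than $p$ of the $\iota_i$ are zero and at least one is not. Take a signal for which only the first row of $\Gamma$ is nonzero. Then $z_1=\pm e_{11}$ has a fixed distribution, so (5) holds.

We have $d_1=\omega_1/\mathrm{RSS}$. Here RSS is the residual sum of squares when the first column of $\mathcal E$ is regressed on the other columns, and also on $1_n$ under E1. It is at most $\sum_ie_{i1}^2$. The other columns vanish on the rows with $\iota_i=1$, so RSS is at least the centered sum of squares of $e_{i1}$ over these rows. Both bounds are $n\{1+o_p(1)\}$. ∎

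### A.4 The Proof of Theorem 4

The mechanism is the occupancy effect that also forces a logarithm in row sampling; see Tropp (2011). Let $s=n/k$ be the group size, and put $\lambda=p/k$. In both parts $\lambda\to\infty$ and $k\to\infty$.

Write $e_i=Mg_i$ for $i\in I$ and $e_i=g_i$ otherwise. Here the $g_i$ are standard normal, and each index belongs to $I$ independently with probability $\tau$. The numbers $N_1,\dots,N_k$ of indices of $I$ in the $k$ groups are independent Binomial$(s,\tau)$. We shall take $\tau=(1-\epsilon_0)p/n$ with a fixed $\epsilon_0\in(0,1/2]$, so that $P(|I|\le p)\to1$.

Since $j_*=0$ and $V=U$, the identity (11) shows that $\theta=\ell_1/(1+\ell_1)$ equals $\|B\|$. Hence $\theta\ge\|Px\|^2/\|x\|^2$ for every nonzero contrast $x$ between groups, where $P$ projects onto the span of $1_n$ and the columns of $\mathcal E$.

If $|I|\le p$, the vectors $g_i$, $i\in I$, are almost surely linearly independent. As $M\to\infty$, every vector supported on $I$ is then a limit of vectors in the column space of $\mathcal E$. Thus
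$$\liminf_{M\to\infty}\|Px\|^2\ge\sum_{i\in I}x_i^2 .$$
Take $x$ to be the centered indicator of group $a$. Then $\|x\|^2=s(1-1/k)$ and $\sum_{i\in I}x_i^2\ge N_a(1-1/k)^2$. We can therefore choose $M=M_n$ so large that, with probability tending to one,
$$\theta\ge(1-2/k)\max_aN_a/s . \tag{15}$$

Put $\psi(\theta)=\varphi\{\theta/(1-\theta)\}$. This function is increasing and convex, with $\psi(0)=0$ and $\psi(\theta)\ge-\log(1-\theta)$. By (13), $\hat j_\nu\ne0$ whenever
$$n\psi(\theta)>\nu(p+q-1). \tag{16}$$

(1) There is a constant $A_0$ with $\lambda\le A_0\log k$. Choose $\epsilon_0$ so small that $(1+\epsilon_0)c<1$ and $9\epsilon_0^2A_0/(1-c)\le1/2$. Put $t=\lceil(1+\epsilon_0)\lambda\rceil$, which is less than $s$ for large $n$.

Let $\mathrm{KL}$ denote the Kullback–Leibler divergence between Bernoulli distributions. The bound on binomial coefficients in Ash (1965), Lemma 4.7.1, gives
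$$P(N_1=t)\ge(8t)^{-1/2}\exp\{-s\,\mathrm{KL}(t/s\,\|\,\tau)\}.$$
For large $n$,
$$s\,\mathrm{KL}(t/s\,\|\,\tau)\le\frac{(t-s\tau)^2}{s\tau(1-\tau)}\le\frac{9\epsilon_0^2\lambda}{1-c}\le\frac12\log k .$$
Since $t=O(\log k)$, we get $kP(N_1=t)\to\infty$. By independence, $\max_aN_a\ge t$ with probability tending to one.

Then (15) gives $\theta\ge(1+\epsilon_0/2)\rho$, and convexity gives $n\psi(\theta)\ge(1+\epsilon_0/2)\,p\,\underline\nu$. As $q/p\to0$, (16) holds with $\nu=(1+\epsilon_0/4)\underline\nu$.

(2) Now $\lambda=o(\log k)$. Take $\epsilon_0=1/2$. For a fixed $\nu$, put $A_1=4\nu+1$ and $t=\min(s,\lceil A_1\lambda\rceil)$. Then
$$P(N_1=t)\ge(s\tau/t)^t(1-\tau)^s\ge(4A_1)^{-2A_1\lambda}e^{-\lambda}=k^{-o(1)} .$$
Again $\max_aN_a\ge t$ with probability tending to one, and (15) gives $\theta\ge(1-2/k)\min(1,A_1p/n)$. Hence, for large $n$,
$$n\psi(\theta)\ge\min\{n\log(k/2),\ (1-2/k)A_1p\}\ge A_1p/2>\nu(p+q-1).$$
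This is (16). The error distribution does not depend on $\nu$. ∎
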